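\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\begin{document}
\title{On the Exact Large Deviations of Averaged Recurrence Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jain and Bansal proposed to estimate entropy by averaging $Q$ consecutive values of $n^{-1}\log R_n$, where $R_n$ is the recurrence time of an $n$-block. We ask how the large deviations of this estimator depend on $Q$. We consider decoupled finite-alphabet sources without superexponentially rare words, a class that contains all irreducible Markov chains. For these we prove a full large deviation principle at speed $Q$ whenever $Q/n\to\infty$ and $\gamma=\lim n^{-1}\log Q$ exists and differs from the topological entropy $h$ of the source. For $\gamma>h$ the rate function is that of guesswork. For $\gamma<h$ it is the convex envelope of an arc of the guesswork rate function and an arc of the Shannon-McMillan-Breiman rate function. If the source has exponential rates for entropy, the two arcs are joined by a line segment that disappears only when $\gamma$ equals the entropy rate. We also confirm, for superlinear polynomial $Q$ and under their own mixing hypotheses, the conjecture of Jain and Bansal that averaging accelerates convergence.
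\end{abstract}

\section{Introduction}
The time $R_n$ that one must look back to find a copy of the current $n$-block of a stationary ergodic source grows like $e^{nH}$, where $H$ is the entropy rate. This is the theorem of Wyner and Ziv~\cite{WZ} and Ornstein and Weiss~\cite{OW}. Gaussian fluctuations of $n^{-1}\log R_n$ were studied by Kontoyiannis~\cite{Kon}, and large deviations near $H$ for Gibbsian sources in~\cite{CGS,CU}. Jain and Bansal~\cite{JB} gave exponential bounds for mixing sources. Abadi, Amorim, Chazottes and Gallo~\cite{AACG} later computed the growth rates of all moments of $R_n$ for equilibrium states. Cuneo and Raqu\'epas~\cite{CR} obtained the full large deviation principle (LDP) under decoupling conditions, with a rate function that is usually not convex.

These results concern a single recurrence time. Jain and Bansal also introduced the estimator
\begin{equation}\label{J}
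J_n=\frac1Q\sum_{i=1}^{Q}\frac{\log R_n(T^iX)}{n},\qquad Q=Q(n),
\end{equation}
where $T$ is the shift. A union bound gave them $P(|J_n-H|>\epsilon)\le 2Qe^{-c(\epsilon)n}$. This estimate gets worse as more terms are averaged, and they conjectured that the true convergence is faster than their bound for one term (\cite[Remark 5]{JB}, see also~\cite{JB2}). Here we ask for the exact exponent. In particular, once $Q$ is large, does it only set the speed, or does it also change the rate function?

Averages of logarithmic recurrence times of non-overlapping blocks appear in the codes of Elias~\cite{Elias} and Willems~\cite{Willems} and in the test of Maurer~\cite{Maurer}. Johnson~\cite{Johnson} proved a central limit theorem for such averages. Apart from~\cite{CR}, the closest large deviation result is due to Chazottes and Gabrielli~\cite{CG}. It treats the plug-in estimator for $g$-measures, with a sample much longer than the number of possible blocks. Its rate function $G$ is also that of guesswork~\cite{Arikan,CD}. We know of no earlier LDP for (\ref{J}), even for i.i.d.\ sources.

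We show that the rate function does change, through the number $\gamma=\lim n^{-1}\log Q$. The reason is as follows. Suppose that for a while the source emits only $e^{na}$ different $n$-blocks, each of probability about $e^{-ns}$. This costs $s-a$ per letter. If $a<\gamma$, these blocks recur among themselves and the estimator reads $a$. If $a>\gamma$, they must be looked up in the typical past and the estimator reads $s$. Our main theorem says that time sharing between these two behaviors is optimal. The rate functions obtained in this way connect those of~\cite{CR} and~\cite{CG}. The main difficulty is the upper bound. For small $\gamma$ the estimator depends on exponentially more than $Q$ letters, and all its terms share the same past.

Section II fixes the class of sources and collects the tools. Section III states the results and Section IV proves them. Section V compares $J_n$ with an estimator based on match lengths, and Section VI lists what remains open.

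\section{Preliminaries}
Let $X=\{X_i\}_{i\in\mathbb Z}$ be a stationary process with entropy rate $H$ on an alphabet $\mathcal A$ of $d\ge2$ letters, $d<\infty$. Logarithms are natural. We write $P(w)$ for the probability of a word $w$ and $P(u|v)=P(vu)/P(v)$. Let $\mathcal L_n=\{w\in\mathcal A^n:P(w)>0\}$ and $h=\lim n^{-1}\log|\mathcal L_n|$. Let $\mathcal F_i$ be the sigma field generated by $X_{-\infty}^i$. With $n$ understood, put
$$W_i=X_{i+1}^{i+n},\qquad R_{n,i}=R_n(T^iX)=\min\{j\ge1:W_{i-j}=W_i\}.$$

\noindent{\bf Definition 1:} We call $X$ \emph{decoupled} if there are numbers $C_n\ge1$ with $\log C_n=o(n)$, integers $0\le\tau_n=o(n)$ and a constant $K$ such that, for every $n$, every $u\in\mathcal A^n$ and every nonempty word $v$,
\begin{align}
P(v\xi u)&\le C_nP(v)P(u)&&\text{for all }\xi\in\mathcal A^{\tau_n},\tag{U}\\
P(v\xi u)&\ge C_n^{-1}P(v)P(u)&&\text{for some }\xi\text{ with }0\le|\xi|\le\tau_n,\tag{L}\\
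P(u)&\ge e^{-Kn}&&\text{if }u\in\mathcal L_n.\tag{F}
\end{align}

Conditions (U) and (L) are the conditions UD and SLD of~\cite{CR} for the time-reversed process. The reversal is needed because our recurrence times look backward. Irreducible Markov chains are decoupled, as are $g$-measures with $g$ continuous and positive. So is every $\psi$-mixing source satisfying (F): take a constant gap $\tau$ across which the $\psi$-coefficient is at most $1/2$, and $C_n=2d^{\tau}$.

The next result is unaffected by time reversal.

\noindent{\bf Theorem 1} \cite[Theorem 0 and Remark 1.6]{CR}{\bf:} Let $X$ be decoupled. The limits
$$s_-=\lim_{n}\min_{w\in\mathcal L_n}\frac{-\log P(w)}n,\qquad s_+=\lim_{n}\max_{w\in\mathcal L_n}\frac{-\log P(w)}n$$
exist, and $-n^{-1}\log P(X_1^n)$ satisfies the LDP at speed $n$ with a good convex rate function $I$. This function is infinite outside $[s_-,s_+]$, satisfies $I(s)\le s$ on that interval, and vanishes at $H$. Its Legendre transform is
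$$q(\lambda)=\lim_n\frac1n\log\sum_{w\in\mathcal L_n}P(w)^{1-\lambda},$$
and $q(1)=h$.

A source has \emph{exponential rates for entropy} if $P(|{-n^{-1}\log P(X_1^n)}-H|>\epsilon)$ decays exponentially for every $\epsilon>0$. Irreducible Markov chains and $\psi$-mixing sources have this property~\cite{Shields}. For a decoupled source it means that $H$ is the only zero of $I$.

Put $\Sigma(s)=s-I(s)$ on $[s_-,s_+]$. This is the growth rate of the number of words of probability about $e^{-ns}$. A finite, convex, lower semicontinuous function on a compact interval is continuous. Hence $\Sigma$ is continuous and concave. Also $0\le\Sigma(s)\le s\le K$ and $\max\Sigma=h$. The set
$$\mathcal K=\{(s,a):s_-\le s\le s_+,\ 0\le a\le\Sigma(s)\}$$
is compact and convex, and it contains $(H,H)$ and $(s_-,0)$. For $0\le a\le h$ define
\begin{equation}\label{G}
[\sigma_-(a),\sigma_+(a)]=\{s:\Sigma(s)\ge a\},\qquad G(a)=\sigma_-(a)-a=\min_{s:\,(s,a)\in\mathcal K}(s-a),
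\end{equation}
and let $G=\infty$ elsewhere. Then $G$ is convex and continuous on $[0,h]$. Its Legendre transform is $\max_{\mathcal K}[(1+\lambda)a-s]$. This equals $(1+\lambda)q(\lambda/(1+\lambda))$ for $\lambda>-1$ and $-s_-$ for $\lambda\le-1$, so $G$ is the function found in~\cite{CG,CD}.

\noindent{\bf Definition 2:} For $h<\gamma\le\infty$ let $I_\gamma=G$. For $0\le\gamma\le h$ let
\begin{equation}\label{Ig}
I_\gamma(x)=\min\big\{\theta G(a)+(1-\theta)I(s):\ \theta a+(1-\theta)s=x,\ \ 0\le\theta\le1,\ \ 0\le a\le\gamma,\ \ \Sigma(s)\ge\gamma\big\},
\end{equation}
where $\min\emptyset=\infty$.

Thus $I_\gamma$ is the convex envelope of the arc of $G$ over $[0,\gamma]$ and the arc of $I$ over $[\sigma_-(\gamma),\sigma_+(\gamma)]$. It is lower semicontinuous and has compact domain. It is therefore in Legendre duality with $\Lambda_\gamma=\max\{\Lambda^{\rm r}_\gamma,\Lambda^{\rm f}_\gamma\}$, where
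\begin{equation}\label{Lam}
\Lambda^{\rm r}_\gamma(\lambda)=\max_{(s,a)\in\mathcal K,\ a\le\gamma}[\lambda a-(s-a)],\qquad
\Lambda^{\rm f}_\gamma(\lambda)=\max_{(s,a)\in\mathcal K,\ a\ge\gamma}[\lambda s-(s-a)]
\end{equation}
and $\max\emptyset=-\infty$. The superscripts stand for repeated and fresh blocks.

For a left-infinite sequence $\omega$ and $w\in\mathcal A^n$, let $r(\omega,w)$ be the recurrence time of the last $n$-block of $\omega w$, so that $R_{n,i}=r(X_{-\infty}^i,W_i)$. The following two counting facts are familiar from recurrence time coding~\cite{Elias,Willems,OW}.

\noindent{\bf Observation 1:} Let $t>0$ and $\mathcal D\subset\mathcal A^n$.
\begin{enumerate}
\item[(i)] For each $\omega$, at most $t$ words $w$ have $r(\omega,w)\le t$.
\item[(ii)] At most $|\mathcal D|(1+Q/t)$ positions $i\in[1,Q]$ have $W_i\in\mathcal D$ and $R_{n,i}>t$.
\end{enumerate}
For (i), the equation $r(\omega,w)=j$ determines $w$ letter by letter, even when $j<n$. For (ii), two such positions that carry the same word are more than $t$ apart.

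Put $\ell_n=n+2\tau_n$ and $D_n=(\tau_n+1)C_nd^{2\tau_n}$. Then $\ell_n/n\to1$ and $D_n=e^{o(n)}$. The next two lemmas are proved in the appendix.

\noindent{\bf Lemma 1:} Let $X$ be decoupled and $\mathcal D\subset\mathcal L_n$.
\begin{enumerate}
\item[(a)] For bounded measurable $\Phi\ge0$,
$$E[\Phi(X_{-\infty}^i,W_i)\,|\,\mathcal F_{i-\tau_n}]\le D_n\sup_\omega\sum_wP(w)\Phi(\omega,w).$$
\item[(b)] Let $i$ range over $t$ consecutive integers. If each $Y_i\ge0$ is $\mathcal F_{i+n}$-measurable and $E[Y_i|\mathcal F_{i-\tau_n}]\le M$, then $E\prod_iY_i^{1/\ell_n}\le M^{t/\ell_n}$.
\item[(c)] If $P(v)>0$ and $u\in\mathcal L_n$, there is a word $z(v,u)=\xi u\xi'$ of length $\ell_n$ with $\tau_n\le|\xi|\le2\tau_n$ and
$$P(z(v,u)\,|\,v)\ge(\tau_n+1)P(u)/D_n.$$
The map $u\mapsto z(v,u)$ is at most $(\tau_n+1)$-to-one.
\item[(d)] The probability that $X_1^t$ contains no word of $\mathcal D$ is at most $\exp(-\lfloor t/\ell_n\rfloor P(\mathcal D)/D_n)$.
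\item[(e)] The probability that $X_1^t$ contains at least $y$ occurrences of words of $\mathcal D$ is at most $\exp((2D_ntP(\mathcal D)-y)/\ell_n)$.
\end{enumerate}

\noindent{\bf Lemma 2:} Let $X$ be decoupled.
\begin{enumerate}
\item[(a)] For every $\delta>0$ there are $s_1,\dots,s_k\in[s_-,s_+]$ such that, for large $n$, the set $\mathcal L_n$ splits into classes $\mathcal T_1,\dots,\mathcal T_k$ satisfying, with $a_j=\Sigma(s_j)$,
$$|\mathcal T_j|\le e^{n(a_j+\delta)},\qquad e^{-n(s_j+\delta)}\le P(w)\le e^{-n(s_j-\delta)}\quad(w\in\mathcal T_j).$$
\item[(b)] For every $(s,a)\in\mathcal K$ there are nonempty codebooks $\mathcal C_m\subset\mathcal L_m$ with $|\mathcal C_m|=e^{ma+o(m)}$ and $P(u)=e^{-ms+o(m)}$, uniformly in $u\in\mathcal C_m$.
\end{enumerate}

\section{Main Theorems}
\noindent{\bf Theorem 2 (Large Deviation Principle for Averaged Recurrence Times):} Let $X$ be decoupled. Suppose that $Q/n\to\infty$ and $n^{-1}\log Q\to\gamma\in[0,\infty]$. Then for every closed set $F\subset\mathbb R$,
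$$\limsup_{n\to\infty}\frac1Q\log P(J_n\in F)\le-\inf_FI_\gamma.$$
If $\gamma\ne h$, then also for every open set $O\subset\mathbb R$,
$$\liminf_{n\to\infty}\frac1Q\log P(J_n\in O)\ge-\inf_OI_\gamma.$$

The case of polynomial $Q$, considered in~\cite{JB}, has a particularly simple answer.

\noindent{\bf Corollary 1:} Let $X$ be decoupled with $h>0$, and let $Q/n\to\infty$ and $\log Q=o(n)$. Then $J_n$ satisfies the LDP at speed $Q$ with rate function
$$I_0(x)=\sup_{\lambda\in\mathbb R}\big[\lambda x-\max\{q(\lambda),-s_-\}\big].$$
Under the additional periodic approximation hypothesis of~\cite[Definition 1.4]{CR}, which irreducible Markov chains satisfy, $I_0$ is the convex envelope of the rate function of $n^{-1}\log R_n$.

\noindent{\bf Theorem 3 (Shape of the Rate Function):} Let $X$ be decoupled with exponential rates for entropy. For every $\gamma$, the only zero of $I_\gamma$ is $H$. Now let $0\le\gamma<h$.
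\begin{enumerate}
\item[(i)] If $\gamma\ne H$, there are points $\alpha_\gamma\le\gamma<\sigma_-(\gamma)\le\beta_\gamma$ such that $I_\gamma$ equals $G$ on $[0,\alpha_\gamma]$, is affine on $[\alpha_\gamma,\beta_\gamma]$, equals $I$ on $[\beta_\gamma,\sigma_+(\gamma)]$, and is infinite elsewhere. The slope $\lambda_\gamma$ of the affine part is nondecreasing in $\gamma$ and has the sign of $\gamma-H$.
\item[(ii)] If $\gamma=H$, then $I_\gamma$ equals $G$ on $[0,H]$, equals $I$ on $[H,\sigma_+(H)]$, and is infinite elsewhere.
\end{enumerate}

In case (i), $\Lambda_\gamma$ has a corner at $\lambda_\gamma$, that is, a first order phase transition. It belongs to the lower tail when $\gamma<H$ and to the upper tail when $\gamma>H$.

\noindent{\bf Corollary 2:} Let $X$ be decoupled with exponential rates for entropy, and let $0<\epsilon<H$. If $Q/n\to\infty$, then $-\log P(|J_n-H|>\epsilon)$ is of exact order $Q$. If $Q=O(n)$, it is $O(n)$.

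The sources in~\cite{JB} are exponentially $\phi$-mixing. We use this property only in the form $P(A|\mathcal F_0)\le P(A)+\phi(g)$ for events $A$ determined by $X_g^\infty$, where $\phi(g)$ decreases exponentially. Such sources need not be decoupled, so we treat the conjecture of~\cite{JB} separately.

\noindent{\bf Theorem 4:} Let $X$ be exponentially $\phi$-mixing with exponential rates for entropy. Suppose that $Q/n\to\infty$ and $\log Q=o(n)$. For every $\epsilon>0$ there is $c>0$ such that, for large $n$,
$$P(|J_n-H|>\epsilon)\le e^{-c\sqrt{nQ}}.$$
In particular the decay is faster than every exponential in $n$.

\noindent{\bf Remark 1:} Let $X$ be i.i.d.\ Bernoulli$(p)$ with $0<p<1/2$. Write $H_b$ for the binary entropy, $D(\nu)$ for the divergence of Bernoulli$(\nu)$ from Bernoulli$(p)$, and $\gamma=H_b(\nu_0)$ with $0\le\nu_0<1/2$. Then $I_\gamma$ is the convex envelope of the two curves
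$$\big(H_b(\nu),D(\nu)\big),\ \ 0\le\nu\le\nu_0,\qquad\text{and}\qquad\big(H_b(\nu)+D(\nu),D(\nu)\big),\ \ \nu_0\le\nu\le1-\nu_0.$$
So even for a biased coin, each $\gamma<\log2$ has its own rate function.

\noindent{\bf Remark 2:} The value $\gamma=h$ has to be excluded from the LDP. Suppose that $X$ has exponential rates for entropy and $H<h$. Then $\sigma_-(h)>h$, and we fix $x$ strictly between these two numbers. By Theorem 2, $\liminf Q^{-1}\log P(J_n>x)\ge-I(\sigma_-(h))$ for every $\gamma<h$, whereas the limit is $-\infty$ for every $\gamma>h$. Diagonal choices of $Q$ produce both behaviors with $\gamma=h$.

\section{Proofs}
In Subsections A to C, the source and $Q$ are as in Theorem 2, with $\gamma=h$ allowed, and $n$ is large. We call events $A_n$ \emph{negligible} if $Q^{-1}\log P(A_n)\to-\infty$.

\subsection{Truncation}
Put
$$B=K+\log d+2,\qquad Z_i=\min\{n^{-1}\log R_{n,i},\,B\},\qquad \hat J_n=\frac1Q\sum_{i=1}^QZ_i.$$

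\noindent{\bf Lemma 3:} Outside a negligible event, $0\le J_n-\hat J_n\le3e^{-n}$.

\noindent{\bf Proof:} Let $t=\lceil Qe^{(K+1)n}\rceil$. By (F) and Lemma 1(d), the probability that some word of $\mathcal L_n$ is absent from $X_{-t+1}^0$ is at most $d^n\exp(-Qe^{n-o(n)})$. This event is negligible. Outside it, for each $w$, the sum of $R_{n,i}$ over the $i\in[1,Q]$ with $W_i=w$ telescopes to at most $Q+t$. Since $n^{-1}\log R_{n,i}-Z_i\le R_{n,i}e^{-Bn}$, we get
$$J_n-\hat J_n\le Q^{-1}d^n(Q+t)e^{-Bn}\le3e^{-n}.\qquad\blacksquare$$

By exponential equivalence~\cite[Section 4.2]{DZ}, it suffices to prove Theorem 2 for $\hat J_n$.

\subsection{Upper bound}
\noindent{\bf Proposition 1:} For all real $x$ and $\lambda$,
\begin{equation}\label{half}
\limsup_{n\to\infty}\frac1Q\log P(\lambda\hat J_n\ge\lambda x)\le\Lambda_\gamma(\lambda)-\lambda x.
\end{equation}

\noindent{\bf Proof:} Since $(H,H)\in\mathcal K$, we have $\Lambda_\gamma(\lambda)\ge\lambda H$ for all $\lambda$. This settles $\lambda=0$. Fix $\delta>0$ and take the classes of Lemma 2(a).

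\emph{Case 1: $\lambda>0$.} Put $f_j=a_j$ if $a_j<\gamma-\delta$, and $f_j=s_j$ otherwise. Let $f(w)=f_j$ on $\mathcal T_j$. Call $i\in[1,Q]$ \emph{$j$-late} if $W_i\in\mathcal T_j$ and $R_{n,i}>t_j:=e^{n(f_j+3\delta)}$. We claim that, outside a negligible event, fewer than $y=\lceil\delta Q/k\rceil$ positions are $j$-late.

If $a_j<\gamma-\delta$, Observation 1(ii) bounds their number by $e^{n(a_j+\delta)}+Qe^{-2n\delta}=o(Q)$.

Otherwise $s_j\ge a_j\ge\gamma-\delta$, so $t_j\ge2Q$. The $j$-late positions then carry distinct words, and none of these words occurs in the last $\lfloor t_j/2\rfloor$ letters of $X_{-\infty}^0$. There are at most $d^{ny}$ subsets of $\mathcal T_j$ of size $y$, and each has probability at least $ye^{-n(s_j+\delta)}$. By Lemma 1(d), the probability of $y$ or more $j$-late positions is at most
\begin{equation}\label{late}
d^{ny}\exp\big(-ye^{2n\delta-o(n)}\big).
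\end{equation}
This proves the claim.

Hence, outside a negligible event,
$$\hat J_n\le\frac1Q\sum_{i=1}^Qf(W_i)+(3+B)\delta.$$
Let $Y_i=e^{\lambda nf(W_i)}$ and $\Lambda'=\max\{\Lambda^{\rm r}_\gamma(\lambda),\Lambda^{\rm f}_{\gamma-\delta}(\lambda)\}$. By Lemma 1(a),
$$E[Y_i|\mathcal F_{i-\tau_n}]\le D_n\sum_je^{n(\lambda f_j+a_j-s_j+2\delta)}\le kD_ne^{n(\Lambda'+2\delta)}.$$
Lemma 1(b) and Markov's inequality bound the left side of (\ref{half}) by $\Lambda'+2\delta-\lambda x+\lambda(3+B)\delta$. As $\delta\downarrow0$, compactness of $\mathcal K$ gives $\Lambda'\downarrow\Lambda_\gamma(\lambda)$.

\emph{Case 2: $\lambda=-\rho$ with $0<\rho\le1$.} Let $t$ range over the powers $1,2,4,\dots$ not exceeding $2e^{Bn}$. There are $O(n)$ of them. Let $E_n\in\mathcal F_0$ be the event that, for all $j$ and all these $t$, the word $X_{-t+1}^0$ contains at most $e^{n\delta}(Q+tP(\mathcal T_j))$ occurrences of words of $\mathcal T_j$. Since $2D_n\le e^{n\delta}$, Lemma 1(e) gives
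$$P(E_n^c)\le O(n)\exp(-e^{n\delta}Q/\ell_n).$$
So $E_n^c$ is negligible.

Fix $i\in[1,Q]$ and a sequence $\omega=\omega_{-\infty}^i$ whose part up to time $0$ lies in $E_n$. The letters $\omega_1^i$ are arbitrary. Let
$$N_j(t)=|\{w\in\mathcal T_j:r(\omega,w)\le t\}|.$$
By Observation 1(i), $N_j(t)\le t$, and at most $2Q$ words have $r(\omega,w)<i+n$. Every other word counted by $N_j(t)$ occurs in $\omega_{-t+1}^0$. With $b_j=\min\{a_j,\gamma\}$ we obtain
\begin{align*}
N_j(t)&\le\min\big\{t,\ |\mathcal T_j|,\ 3e^{n\delta}(Q+tP(\mathcal T_j))\big\}\\
&\le3e^{n\delta}\big[\min\{t,|\mathcal T_j|,Q\}+\min\{tP(\mathcal T_j),|\mathcal T_j|\}\big]\\
&\le3e^{3n\delta}\,t^\rho\big[e^{n(1-\rho)b_j}+e^{n(a_j-\rho s_j)}\big].
\end{align*}
The last step uses $\min\{y,y'\}\le y^\rho(y')^{1-\rho}$, together with $\min\{|\mathcal T_j|,Q\}\le e^{n(b_j+\delta)}$ and $P(\mathcal T_j)\le e^{n(a_j-s_j+2\delta)}$. Therefore
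\begin{equation}\label{cell}
\sum_{w\in\mathcal T_j:\ t/2<r(\omega,w)\le t}P(w)\,r(\omega,w)^{\lambda}\le6e^{4n\delta}\Big[e^{n(\lambda b_j-(s_j-b_j))}+e^{n(\lambda s_j-(s_j-a_j))}\Big].
\end{equation}
Here $\lambda b_j-(s_j-b_j)\le\Lambda^{\rm r}_\gamma(\lambda)$, because $(s_j,b_j)\in\mathcal K$ and $b_j\le\gamma$. If $a_j\ge\gamma$, then $\lambda s_j-(s_j-a_j)\le\Lambda^{\rm f}_\gamma(\lambda)$. If $a_j<\gamma$, the same quantity is at most $\Lambda^{\rm r}_\gamma(\lambda)$, because $\lambda s_j\le\lambda a_j$.

Sum (\ref{cell}) over $j$ and $t$. For the words with $r(\omega,w)>e^{Bn}$, use $\lambda B\le\lambda H\le\Lambda_\gamma(\lambda)$. This yields, uniformly in $i$ and $\omega$,
$$\sum_wP(w)\min\{r(\omega,w),e^{Bn}\}^{\lambda}\le e^{n(\Lambda_\gamma(\lambda)+5\delta)}.$$
Parts (a) and (b) of Lemma 1, applied to $Y_i=1_{E_n}e^{\lambda nZ_i}$, now give
$$E\big[1_{E_n}e^{\lambda nQ\hat J_n/\ell_n}\big]\le\big(D_ne^{n(\Lambda_\gamma(\lambda)+5\delta)}\big)^{Q/\ell_n}.$$
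Markov's inequality and $\delta\downarrow0$ prove (\ref{half}).

\emph{Case 3: $\lambda<-1$.} For $x<0$ the event is empty. By (\ref{Lam}), $\Lambda_\gamma(\lambda)\ge-s_-=\Lambda_\gamma(-1)$. So for $x\ge0$ the bound follows from the one for $\lambda=-1$. \hfill$\blacksquare$

\subsection{Lower bound}
\noindent{\bf Proposition 2:} Let $\theta\in[0,1]$ and $(s_1,a_1),(s_2,a_2)\in\mathcal K$. Assume that either $a_1<\gamma$, or $\gamma=0$ and $(s_1,a_1)=(s_-,0)$. If $\theta<1$, assume also that $a_2>\gamma$. Put
$$x=\theta a_1+(1-\theta)s_2,\qquad c=\theta(s_1-a_1)+(1-\theta)(s_2-a_2).$$
Then $\liminf Q^{-1}\log P(|\hat J_n-x|<\epsilon)\ge-c$ for every $\epsilon>0$.

\noindent{\bf Proof:} \emph{Step 1: change of measure.} Let $N=\lceil e^{Bn}\rceil$. The variable $\hat J_n$ depends only on $X_{-N}^{Q+n}$. We define a law $\tilde P$ on finite texts covering these positions. In such a text we put $R_{n,i}=\infty$ if $W_i$ has no earlier copy.

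First draw $X_{-N}^0$ according to $P$. Then repeatedly append a \emph{piece} $z(v,U)$ given by Lemma 1(c) at length $m$. Here $v$ is the text so far, and the codeword $U$ is uniform on a codebook $\mathcal C\subset\mathcal L_m$ and independent of everything drawn earlier.

In the \emph{first segment} we use the codebook of Lemma 2(b) for $(s_1,a_1)$, until position $\theta Q$ is reached. In the \emph{second segment} we use the codebook for $(s_2,a_2)$, until position $Q+n$ is reached. If $\theta=1$, the first segment continues to position $Q+n$ and there is no second segment. We take $m=\lfloor\sqrt n\rfloor$, with one exception. If $\gamma=0$, the first segment uses $m=\lfloor\sqrt{nQ}\rfloor$, and its codebook consists of one most probable word of that length. The boundaries between pieces are deterministic, and the segments have lengths $\theta Q+o(Q)$ and $(1-\theta)Q+o(Q)$.

Consider a segment with parameters $(s,a)$. By Lemma 1(c), every piece $z$ that can follow $v$ satisfies, uniformly,
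\begin{equation}\label{piece}
\tilde P(z|v)\le\frac{\tau_m+1}{|\mathcal C|}=e^{-ma+o(m)},\qquad P(z|v)\ge e^{-ms-o(m)}.
\end{equation}
Multiplying over the pieces gives $P(A)\ge e^{-Q(c+o(1))}\tilde P(A)$ for every set $A$ of texts. It remains to show that $\hat J_n\to x$ in $\tilde P$-probability. Fix $\eta\in(0,1)$. Since $0\le Z_i\le B$, it suffices to show that, in expectation, only $o(Q)$ positions have $|Z_i-a_1|>\eta$ in the first segment or $|Z_i-s_2|>\eta$ in the second.

\emph{Step 2: the first segment when $\gamma=0$.} Here $n=o(m)$ and $m=o(Q)$. So for all but $o(Q)$ positions of the segment, $W_i$ lies inside a copy of the codeword other than the first copy. At those positions $R_{n,i}\le2\ell_m\le Q$, and $Z_i=o(1)$.

\emph{Step 3: blocks in the other segments.} Now $m=\lfloor\sqrt n\rfloor$. Call $i\in[1,Q]$ \emph{interior} if $[i-\tau_n,i+n]$ lies in the segment under study. Only $O(n)=o(Q)$ positions of the segment in $[1,Q]$ are not interior. At an interior position, the number of pieces that meet $W_i$ and the number contained in $W_i$ are both $(1+o(1))n/m$.

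Let $\mathcal W$ be the set of all words that can appear as $W_i$ at interior positions. We claim that, uniformly in $w\in\mathcal W$, interior $i$ and $j\le N$,
\begin{equation}\label{three}
|\mathcal W|\le e^{na+o(n)},\qquad P(w)=e^{-ns+o(n)},\qquad\tilde P(R_{n,i}=j)\le e^{-na+o(n)}.
\end{equation}

Given its codeword, a piece has at most $(\tau_m+1)d^{2\tau_m}\le D_m$ possible values. Hence $|\mathcal W|\le\ell_m(D_m|\mathcal C|)^{(1+o(1))n/m}$, which is the first estimate.

Within each piece, the codeword $u$ is preceded by at least $\tau_m$ letters. By (U), the piece has conditional $P$-probability at most $C_mP(u)$ after any word. Multiplying over the pieces contained in $w$ gives $P(w)\le e^{-ns+o(n)}$. For the reverse inequality, take a possible text with $W_i=w$. Let $v$ be its prefix up to the last piece boundary at or before $i-\tau_n$. Let $v'$ be its prefix up to the first boundary at or after $i+n$. By (\ref{piece}), and then by (U) at length $n$,
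$$P(v)e^{-ns-o(n)}\le P(v')\le C_nP(v)P(w).$$
As $P(v)>0$, the second estimate follows.

Finally, $R_{n,i}=j$ forces $X_p=X_{p-j}$ for $i<p\le i+n$. Given the preceding text, this leaves at most one value for each piece contained in $W_i$. So (\ref{piece}) gives the third estimate.

\emph{Step 4: the first segment when $a<\gamma$.} By (\ref{three}), $\tilde P(Z_i<a-\eta)\le e^{-n\eta+o(n)}$ at each interior position. By Observation 1(ii), the number of interior positions with $Z_i>a+\eta$ is at most
$$|\mathcal W|\big(1+Qe^{-n(a+\eta)}\big)=o(Q).$$

\emph{Step 5: the second segment.} Here $s\ge a>\gamma$. Let $i$ be interior. By (\ref{three}),
$$\tilde P(R_{n,i}<i+n)\le(Q+n)e^{-na+o(n)}\to0.$$

If $i+n\le R_{n,i}\le t:=\lfloor e^{n(s-\eta)}\rfloor$, then $W_i$ occurs in $X_{-t+1}^0$. Condition on all the codewords. This leaves the law of $X_{-N}^0$ unchanged, and it confines $W_i$ to a subset of $\mathcal W$ of size at most $D_m^{(1+o(1))n/m}=e^{o(n)}$. A union bound shows that the event has probability at most $te^{-ns+o(n)}\to0$.

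If $R_{n,i}>t':=e^{n(s+\eta)}$, then, since $2Q\le t'\le N$, some word of $\mathcal W$ is absent from the last $\lfloor t'/2\rfloor$ letters of $X_{-N}^0$. By (\ref{three}) and Lemma 1(d), this has probability at most $d^n\exp(-e^{n\eta-o(n)})\to0$.

Thus $\tilde P(|Z_i-s|>\eta)\to0$ uniformly over the interior positions. \hfill$\blacksquare$

\subsection{Proofs of the theorems and corollaries}
\noindent{\bf Proof of Theorem 2:} Optimizing over $\lambda$ in Proposition 1 gives, for every $x$,
$$\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\frac1Q\log P(|\hat J_n-x|<\epsilon)\le-I_\gamma(x).$$
Since $\hat J_n\in[0,B]$, a finite covering yields the bound for closed sets.

For the lower bound, let $x\in O$ with $I_\gamma(x)<\infty$. If $\gamma>h$, apply Proposition 2 with $\theta=1$ and $(s_1,a_1)=(\sigma_-(x),x)$. If $\gamma<h$, take a minimizer $(\theta,a,s)$ in (\ref{Ig}). Since $\Sigma$ is concave with maximum $h>\gamma$, there are points $s_2$ arbitrarily close to $s$ with $a_2:=\Sigma(s_2)>\gamma$. If $\gamma>0$, choose $a_1\in[0,\gamma)$ arbitrarily close to $a$. If $\gamma=0$, take $a_1=a=0$. Put $s_1=\sigma_-(a_1)$. The cost in Proposition 2 is then $\theta G(a_1)+(1-\theta)I(s_2)$, and continuity of $G$ and $I$ on their domains gives
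$$\liminf_{n\to\infty}\frac1Q\log P(\hat J_n\in O)\ge-I_\gamma(x).$$
Lemma 3 transfers both bounds to $J_n$. \hfill$\blacksquare$

\noindent{\bf Proof of Corollary 1:} By (\ref{Lam}), $\Lambda_0^{\rm r}=-s_-$ and $\Lambda_0^{\rm f}=q$. Under periodic approximation, \cite[Theorem C]{CR} states that $n^{-1}\log R_n$ satisfies the LDP at speed $n$ with a rate function whose Legendre transform is $\max\{q,-s_-\}$. So $I_0$ is its double transform. \hfill$\blacksquare$

\noindent{\bf Proof of Theorem 3:} By (\ref{G}), $G(a)=0$ if and only if $(a,a)\in\mathcal K$, that is, if and only if $a=H$. Hence $I_\gamma$ can vanish only at $H$. It does vanish there, since $H\le\gamma$ or $\Sigma(H)=H\ge\gamma$.

Let $\gamma<h$ and $\gamma\ne H$. Then $\sigma_-(\gamma)-\gamma=G(\gamma)>0$. All slopes of $\Lambda^{\rm r}_\gamma$ are at most $\gamma$, and all slopes of $\Lambda^{\rm f}_\gamma$ are at least $\sigma_-(\gamma)$. So the continuous function $\Delta_\gamma=\Lambda^{\rm f}_\gamma-\Lambda^{\rm r}_\gamma$ increases with slope at least $G(\gamma)$, and it has a unique zero $\lambda_\gamma$.

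The line $x\mapsto\lambda_\gamma x-\Lambda_\gamma(\lambda_\gamma)$ lies below both arcs. It touches the arc of $G$ at some $\alpha_\gamma\le\gamma$ and the arc of $I$ at some $\beta_\gamma\ge\sigma_-(\gamma)$. The function described in (i) is therefore convex and lies below both arcs. Each of its finite values is a competitor in (\ref{Ig}), so it equals $I_\gamma$.

If $\gamma<H$, then $\Lambda^{\rm f}_\gamma(0)=0>\Lambda^{\rm r}_\gamma(0)$, so $\lambda_\gamma<0$. If $\gamma>H$, then $\Lambda^{\rm r}_\gamma(0)=0>\Lambda^{\rm f}_\gamma(0)$, so $\lambda_\gamma>0$. Since $\Delta_\gamma$ is nonincreasing in $\gamma$, its zero is nondecreasing. For $\gamma=H$ the two arcs meet at their common minimum $(H,0)$, which gives (ii). \hfill$\blacksquare$

\noindent{\bf Proof of Corollary 2:} Let $Q/n\to\infty$. Every subsequence has a further subsequence along which $n^{-1}\log Q$ converges in $[0,\infty]$, and the preceding proofs apply along it. The upper bound of Theorem 2, together with Theorem 3, gives $\limsup Q^{-1}\log P(|J_n-H|>\epsilon)<0$. Proposition 2 with $\theta=1$ and $(s_1,a_1)=(s_-,0)$, together with Lemma 3, shows that the lower limit is at least $-s_-$.

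For the second claim, note that for every $k$ some $u\in\mathcal A^k$ has $P(u)\ge d^{-k}$. Applying (L) with $v=u$ gives
\begin{equation}\label{copy}
P(R_k(X)\le k+\tau_k)\ge C_k^{-1}d^{-2k}.
\end{equation}
Take $k=Q+n=O(n)$. On this event every $R_{n,i}$ with $1\le i\le Q$ is at most $k+\tau_k$, so $J_n=o(1)$. \hfill$\blacksquare$

\noindent{\bf Proof of Theorem 4:} Fix $0<\delta<\min\{\epsilon/6,\log d\}$. Put
$$M=\sqrt{Q/n},\qquad y=\lceil\delta\sqrt{nQ}\rceil,\qquad\mathcal T=\{w:|{-n^{-1}\log P(w)}-H|\le\delta\}.$$
We discard three events.

\emph{Very long recurrences.} Kac's lemma gives $ER_{n,i}\le d^n$. So the probability that $R_{n,i}>e^{nM}$ for some $i\in[1,Q]$ is at most $Qd^ne^{-nM}=e^{-(1-o(1))\sqrt{nQ}}$.

\emph{Atypical blocks and short recurrences.} Call $i$ \emph{bad} if $W_i\notin\mathcal T$ or $R_{n,i}\le e^{n(H-3\delta)}$. Let $g=\lceil\delta n/\log d\rceil\le n$. Given $\mathcal F_{i-g}$, Observation 1(i) confines the words with such a short recurrence to a set of size at most $d^ge^{n(H-3\delta)}$. The members of this set that lie in $\mathcal T$ have total probability at most $de^{-n\delta}$. Hence, for some $\kappa>0$ and all large $n$,
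$$P(i\text{ is bad}\,|\,\mathcal F_{i-g})\le P(\mathcal T^c)+de^{-n\delta}+\phi(g)\le e^{-2\kappa n}.$$
Let $S$ count the bad positions in $[1,Q]$. Let $Y_i=e^{\kappa n}$ if $i$ is bad, and $Y_i=1$ otherwise. The proof of Lemma 1(b) uses no decoupling. With residue classes modulo $2n$ it gives $Ee^{\kappa S/2}\le(1+e^{-\kappa n})^{Q/(2n)}\le2$. Thus $P(S\ge y)\le2e^{-\kappa y/2}$.

\emph{Late typical blocks.} We need a substitute for Lemma 1(d). Let $\mathcal D\subset\mathcal A^n$ have probability $p>0$, and let $N=\lceil12n/p\rceil$. The number of $i\in[1,N]$ with $W_i\in\mathcal D$ has mean $Np$ and variance at most $2Np(n+\sum_l\phi(l))\le3nNp$. By Chebyshev's inequality it vanishes with probability at most $1/4$. Repeat this trial on stretches separated by $n$ letters. Each trial fails with conditional probability at most $1/4+\phi(n)\le1/2$ and uses at most $N+2n\le15n/p$ letters. So a stretch of $t$ letters avoids $\mathcal D$ with probability at most $2^{-\lfloor tp/(15n)\rfloor}$.

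Since $e^{n(H+3\delta)}\ge2Q$, the argument leading to (\ref{late}) now applies. It shows that (\ref{late}) bounds the probability that $y$ or more positions in $[1,Q]$ have $W_i\in\mathcal T$ and $R_{n,i}>e^{n(H+3\delta)}$.

Outside the three events, all but at most $2y$ terms of (\ref{J}) are within $3\delta$ of $H$, and the others lie in $[0,M]$. As $M\to\infty$, we get $|J_n-H|\le3\delta+2yM/Q\le6\delta<\epsilon$ for large $n$. \hfill$\blacksquare$

\section{Comparison with a Match Length Estimator}
Jain and Bansal also suggested comparing $J_n$ with the match length estimators of Kontoyiannis, Algoet, Suhov and Wyner~\cite{KASW}. Let $L_m(X)=\sup\{j\ge1:R_j(X)\le m\}$, with $\sup\emptyset=0$. The sliding window estimator of~\cite{KASW} is
$$\hat H_m=\Big(\frac1m\sum_{i=1}^m\frac{1+L_m(T^iX)}{\log m}\Big)^{-1}.$$

\noindent{\bf Proposition 3:} Let $X$ be decoupled and $x>0$. There is $c<\infty$ such that $P(\hat H_m\le x)\ge e^{-c\sqrt{m\log m}}$ for large $m$.

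\noindent{\bf Proof:} Let $k=1+\lceil\sqrt{(2m\log m)/x}\,\rceil$, so that $k+\tau_k\le m$ for large $m$. On the event in (\ref{copy}), $L_m(T^iX)\ge k-i$ for $1\le i<k$. These terms add up to at least $k(k-1)/2\ge(m\log m)/x$, whence $\hat H_m\le x$. \hfill$\blacksquare$

\noindent{\bf Remark 3:} Under the hypotheses of Corollary 2, with $Q/n\to\infty$, the error probability of $J_n$ is exponentially small in the number of averaged terms. That of $\hat H_m$ is not, because one long repeat contributes the square of its length. This comparison counts terms only. The estimator $J_n$ is allowed to search the whole past.

\section{Conclusion}
For decoupled sources we have found the large deviations of $J_n$ whenever $Q/n\to\infty$ and $n^{-1}\log Q$ has a limit other than $h$. Two scales are not covered by the LDP. When $Q$ is of order $n$, Corollary 2 limits the speed, but we have not computed a rate function. When $n^{-1}\log Q\to h$, Remark 2 shows that the answer can depend on finer information about $Q$. We also do not know whether the speed $\sqrt{nQ}$ in Theorem 4 is optimal for exponentially $\phi$-mixing sources.

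\section*{Appendix}
\noindent{\bf Proof of Lemma 1:} (a) By (U) and martingale convergence,
$$P(X_{i-\tau_n+1}^{i+n}=\xi w\,|\,\mathcal F_{i-\tau_n})\le C_nP(w)\quad\text{a.s.}$$
Multiply by $\Phi(X_{-\infty}^{i-\tau_n}\xi,w)$, and sum over $w$ and over the $d^{\tau_n}$ words $\xi$.

(b) We split the indices into residue classes modulo $\ell_n$, as Hoeffding~\cite{Hoeffding} did for finitely dependent sums. The variable $Y_{i-\ell_n}$ is $\mathcal F_{i-\tau_n}$-measurable. By successive conditioning, the product of the $Y_i$ over a class with $t_j$ members has expectation at most $M^{t_j}$. H\"older's inequality with $\ell_n$ factors gives the bound $\prod_jM^{t_j/\ell_n}=M^{t/\ell_n}$.

(c) Extend $v$ by its most likely continuation of length $\tau_n$. Attach $u$ by means of (L). Then fill up to length $\ell_n$ with the most likely continuation, which has at most $\tau_n$ letters. The three conditional probabilities are at least $d^{-\tau_n}$, $P(u)/C_n$ and $d^{-\tau_n}$. The word $u$ is determined by $z(v,u)$ and $|\xi|$, and $|\xi|$ takes at most $\tau_n+1$ values.

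(d) By (c), given any finite past, the next $\ell_n$ letters contain a word of $\mathcal D$ with probability at least $P(\mathcal D)/D_n$. Apply this $\lfloor t/\ell_n\rfloor$ times.

(e) Let $Y_i=e$ if $W_i\in\mathcal D$, and $Y_i=1$ otherwise. By (a), $E[Y_i|\mathcal F_{i-\tau_n}]\le1+(e-1)D_nP(\mathcal D)\le e^{2D_nP(\mathcal D)}$. Apply (b) for $0\le i<t$, and then Markov's inequality. \hfill$\blacksquare$

\noindent{\bf Proof of Lemma 2:} (a) Choose $\eta\in(0,\delta/4]$ such that $I$ varies by at most $\delta/4$ between points of $[s_-,s_+]$ at distance at most $\eta$. Let $s_1,\dots,s_k$ be an $\eta/2$-net of this interval. Assign $w$ to a point $s_j$ nearest to $-n^{-1}\log P(w)$. By Theorem 1, for large $n$ this point is within $\eta$ of $-n^{-1}\log P(w)$, and $P(\mathcal T_j)\le e^{-n(I(s_j)-\delta/2)}$. Hence $|\mathcal T_j|\le P(\mathcal T_j)e^{n(s_j+\eta)}\le e^{n(a_j+\delta)}$.

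(b) Fix $\delta>0$. For large $m$, Theorem 1 shows that the words with $|{-m^{-1}\log P(u)}-s|<\delta/2$ have total probability at least $e^{-m(I(s)+\delta/2)}$. Their number is therefore at least $e^{m(\Sigma(s)-\delta)}\ge e^{m(a-\delta)}$. Keep $\lceil e^{m(a-\delta)}\rceil$ of them, and let $\delta$ tend to $0$ slowly with $m$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{WZ} A. D. Wyner and J. Ziv, ``Some asymptotic properties of the entropy of a stationary ergodic data source with applications to data compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, 1989.
\bibitem{OW} D. S. Ornstein and B. Weiss, ``Entropy and data compression schemes,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
\bibitem{Kon} I. Kontoyiannis, ``Asymptotic recurrence and waiting times for stationary processes,'' \emph{J. Theoret. Probab.}, vol. 11, 1998.
\bibitem{CGS} P. Collet, A. Galves and B. Schmitt, ``Repetition times for Gibbsian sources,'' \emph{Nonlinearity}, vol. 12, 1999.
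\bibitem{CU} J.-R. Chazottes and E. Ugalde, ``Entropy estimation and fluctuations of hitting and recurrence times for Gibbsian sources,'' \emph{Discrete Contin. Dyn. Syst. Ser. B}, vol. 5, 2005.
\bibitem{JB} S. Jain and R. K. Bansal, ``On large deviation property of recurrence times,'' arXiv:1303.1093, 2013.
\bibitem{AACG} M. Abadi, V. Amorim, J.-R. Chazottes and S. Gallo, ``The complete $L^q$-spectrum and large deviations for return times for equilibrium states with summable potentials,'' arXiv:1902.03441.
\bibitem{CR} N. Cuneo and R. Raqu\'epas, ``Large deviations of return times and related entropy estimators on shift spaces,'' arXiv:2306.05277.
\bibitem{JB2} S. Jain and R. K. Bansal, ``On match lengths, zero entropy and large deviations -- with application to sliding window Lempel-Ziv algorithm,'' arXiv:1411.1339.
\bibitem{Elias} P. Elias, ``Interval and recency rank source coding: Two on-line adaptive variable-length schemes,'' \emph{IEEE Trans. Inf. Theory}, vol. 33, 1987.
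\bibitem{Willems} F. M. J. Willems, ``Universal data compression and repetition times,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, 1989.
\bibitem{Maurer} U. M. Maurer, ``A universal statistical test for random bit generators,'' \emph{J. Cryptology}, vol. 5, 1992.
\bibitem{Johnson} O. Johnson, ``A central limit theorem for non-overlapping return times,'' \emph{J. Appl. Probab.}, vol. 43, 2006.
\bibitem{CG} J.-R. Chazottes and D. Gabrielli, ``Large deviations for empirical entropies of $g$-measures,'' \emph{Nonlinearity}, vol. 18, 2005.
\bibitem{Arikan} E. Arikan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
\bibitem{CD} M. M. Christiansen and K. R. Duffy, ``Guesswork, large deviations, and Shannon entropy,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{Shields} P. C. Shields, \emph{The Ergodic Theory of Discrete Sample Paths}. American Mathematical Society, 1996.
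\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{KASW} I. Kontoyiannis, P. H. Algoet, Yu. M. Suhov and A. J. Wyner, ``Nonparametric entropy estimation for stationary processes and random fields, with applications to English text,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.
\end{thebibliography}
\end{document}
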